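# Can One Model Predict in Every Order?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best loss of an efficient next-token predictor depends on the order in which it reads the data. Suppose the data has no bad order: for each of the $n!$ orders, some small model predicts it almost perfectly. Must there be one efficient model that, told the order, does nearly as well?

We show that the answer is no. Under either the learning with errors or the decisional Diffie–Hellman assumption, there is a sampleable distribution on $n$ bits on which every order has a model with loss $o(n)$, while every single polynomial-size model has loss $n-o(n)$ on average over a sampleable family of orders.

Such data exists if and only if there is a form of public-key encryption in which every string is a usable key. One-way functions suffice to make order matter, but relative to an oracle they do not suffice for this separation. For uniformly random orders, the objective of masked diffusion, we prove a linear gap from the hardness of sparse noisy parities.

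## 1 Introduction

> The fox knows many things, but the hedgehog knows one big thing.
>
> – Archilochus

A language model reads from left to right. A masked diffusion model has a harder job, since one set of weights must predict the data in whatever order it is handed. Such models tend to have higher loss. The usual theoretical explanation is that some orders are hard, just as factoring is harder than multiplying.

Lance Fortnow [For26] treats a trained model as a polynomial-size circuit whose weights are nonuniform advice. He identifies the best loss of such a model with next-bit pseudoentropy and shows that it depends on the order of the bits. Taken together, advice and order suggest a second explanation.

A model trained for one order, a *specialist*, gets advice that depends on that order. A model that takes the order as input, a *generalist*, gets the same advice for all of them. It can store polynomially many specialists, but there are $n!$ orders. If every order is easy for some model, is there one model for which every order is easy?

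We show that this fails by asymptotically the largest possible margin. Under standard assumptions there is sampleable data with

$$\max_{\text{order}}\ \min_{\text{specialist}}\ \text{loss}=o(n)\qquad\text{and}\qquad \min_{\text{generalist}}\ \max_{\text{order}}\ \text{loss}=n-o(n).$$

The specialists have one fixed polynomial size, and the generalist may have any polynomial size. Guessing every bit at random has loss $n$. In our construction the order acts as a public key, the data as a ciphertext and the specialist's weights as the secret key.

The difficulty lies in making *every* order easy. Any small constant fraction of the positions must unlock the data for the right specialist. Yet a generalist must be able to see nearly all the positions, and with them exponentially many of those unlocking sets, without unlocking anything.

In Section 4, we build a secret-sharing scheme with these two properties. It rests on *total encryption*, in which every key has a small decryption circuit but no one efficient circuit works for a random key.

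In Section 5, we hide the shares in data and prove the main theorem: the separation holds exactly when total encryption exists. It follows that once every order is easy, any linear gap can be amplified to the maximal one.

The hard orders in Section 5 are designed along with the data. In Section 6, we turn to uniformly random orders and obtain a smaller but still linear gap.

Appendix A proves an amplification lemma. Appendix B gives an oracle relative to which one-way functions exist and the separation of Section 5 does not.

## 2 Previous Work

### 2.1 How Our Question Differs from Finding a Good Order

Salil Vadhan and Colin Jia Zheng [VZ12] showed that $(f(x),x)$ has more next-bit pseudoentropy than entropy when $f$ is one-way. Fortnow [For26, Proposition C.8], Marc Finzi and coauthors [FQJ+26], and Noam Mazor, Andrew Morgan and Rafael Pass [MMP26] use examples of this kind to show that the presentation of data affects its loss. Gal Arnon and coauthors [ABL+26] give a distribution that is hard in every fixed order but can be sampled by insertions.

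The closest work is by Jaeyeon Kim, Kulin Shah, Vasilis Kontonis, Sham Kakade and Sitan Chen [KSK+25]. Under average-case hardness conjectures, they give data that is easy in its natural order but presents a masked model with intractable subproblems. Chenhe Yang, Yuhuan Lyu and Tianyang Hu [YLH26] separate a good order from random orders for models with a limited output layer.

These two separations compare a generalist with the specialist for a *favorable* order. We compare it with the specialist for the *same* order, and our main example has no unfavorable orders. Kim and coauthors make the same-order comparison experimentally on text and find little difference. Theorem 6.1 shows that this need not hold for other data.

### 2.2 How Our Question Differs from Hardness of Learning

Michael Kearns and Leslie Valiant [KV94] used public-key encryption to show that a good hypothesis can exist and be hard to find. Yanyi Liu, Noam Mazor and Rafael Pass [LMP25] characterize public-key encryption through a learning problem in which the learner is given the sampler.

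Our generalist may spend unlimited time training and knows the distribution exactly. The good generalist does not exist, because the order poses a fresh learning problem after the weights have been fixed.

### 2.3 Other Related Work

Total encryption is a relative of the dense cryptosystems of Alfredo De Santis and Giuseppe Persiano [DP92]. Reconstruction with advice resembles Steven Rudich's secret sharing for NP, which Ilan Komargodski, Moni Naor and Eylon Yogev [KNY14] built from witness encryption. Their security guarantee concerns unqualified sets. We need security against sets that are qualified many times over, and we do not use witness encryption.

Several of our tools are borrowed. We use the span programs of Mauricio Karchmer and Avi Wigderson [KW93] and the nested sharing of Josh Benaloh and Jerry Leichter [BL88]. The idea of garbling an encryption circuit before its key is known appears in the work of Nico Döttling and Sanjam Garg [DG17]. Our amplification follows the polarization arguments of [SV03, HR05]. Section 6 uses the trapdoor of Benny Applebaum, Boaz Barak and Avi Wigderson [ABW10], which builds on [FKO06].

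## 3 Preliminaries

Logarithms are base 2, $\mathrm H$ is Shannon entropy and $\mathrm H_2$ is binary entropy. *Efficient* and *sampleable* refer to polynomial-size circuit families, with size counting wires. We write $X\approx Y$ if every such family has negligible advantage in distinguishing $X$ from $Y$. We ignore the exponentially small errors that come from sampling with fair coins.

### 3.1 Specialists and Generalists

Following [For26], a *next-bit predictor* is a circuit $C$ that maps each prefix in $\{0,1\}^{<n}$ to a binary fraction in $(0,1)$, its probability that the next bit is 1. It defines a distribution $\mu_C$ on $\{0,1\}^n$. A predictor of size $s$ has at most $s$ bits of precision, so it loses at most $s$ on any one bit.

An *order* is a permutation $\pi$ of $[n]$, and $x^\pi=x_{\pi(1)}\cdots x_{\pi(n)}$. For data $D$, let

$$L(C,\pi)=\mathbb E_{x\sim D}\left[\log\frac1{\mu_C(x^\pi)}\right],\qquad \mathrm{CE}_s(D,\pi)=\min_{|C|\le s}L(C,\pi).$$

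Thus $\mathrm{CE}_s(D,\pi)$ is Fortnow's efficient cross-entropy of the reordered data, the loss of the best specialist.

A *generalist* is a circuit $M$ such that $M(\pi,\cdot)$ is a next-bit predictor for every $\pi$. Its loss on a distribution $\Pi$ of orders, drawn independently of the data, is

$$L(M,\Pi)=\mathbb E_{\pi\sim\Pi}\,L(M(\pi,\cdot),\pi).$$

A masked model is a generalist that looks only at the revealed positions, their values and the position to be predicted. For uniform $\Pi$, its loss is the masked diffusion objective [ONX+25].

The following lemma is the argument of [For26, Theorem 6.1].

**Lemma 3.1.** *Let $y$ be the first $t$ bits of $x^\pi$, for $x\sim D$ and $\pi\sim\Pi$. If $(\pi,y)\approx(\pi,y')$ for some $t$-bit random variable $y'$, then every efficient generalist has $L(M,\Pi)\ge \mathrm H(y'\mid\pi)-\mathrm{negl}(n)$.*

*Proof.* The loss of $M$ on the first $t$ bits is polynomially bounded and can be efficiently approximated. A distinguisher can accept with probability proportional to it, so its expectations on $y$ and $y'$ differ negligibly. On $y'$ the expectation is at least $\mathrm H(y'\mid\pi)$ by Gibbs' inequality. The remaining bits have nonnegative loss. ∎

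### 3.2 Total Encryption

**Definition 3.2.** A *total encryption scheme* with security parameter $\lambda$ consists of a sampleable distribution $Z$ on keys in $\{0,1\}^d$, where $d=\mathrm{poly}(\lambda)$, and an efficient randomized map $E(z,b)$, with two properties.

1. *Totality.* Every $z\in\{0,1\}^d$ has a polynomial-size circuit $\mathrm{Dec}_z$ that recovers either bit $b$ from $E(z,b)$ with negligible error. The bounds on size and error do not depend on $z$.
2. *Secrecy.* For $z\sim Z$, we have $(z,E(z,0))\approx(z,E(z,1))$.

We do not require an efficient way to generate $z$ together with $\mathrm{Dec}_z$. Strings are encrypted bit by bit, which is secure by a hybrid argument.

**Proposition 3.3.** *Total encryption exists under the decisional Diffie–Hellman (DDH) assumption modulo safe primes, and under the learning with errors (LWE) assumption.*

*Proof.* For DDH, call a key valid if it encodes a safe prime, a generator of its quadratic residues and a quadratic residue. Validity is efficiently testable. Use ElGamal encryption for valid keys and send $b$ in the clear otherwise. Let $Z$ be the usual ElGamal key distribution. For valid $z$, the circuit $\mathrm{Dec}_z$ contains the discrete logarithm.

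For LWE [Reg05], take modulus $Q=\lambda^3$ and noise of absolute value at most $\lambda$. A key is a matrix $A\in\mathbb Z_Q^{m\times\lambda}$ with $m=\lambda\lceil\log Q\rceil+1$, and $Z$ is the uniform matrix. The assumption says that $As+e$ is pseudorandom given $A$. Encrypt 0 as $\lambda$ independent vectors $As+e$, and 1 as $\lambda$ uniform vectors.

For every $A$, the pigeonhole principle gives two subsets of rows with the same sum, and hence a nonzero $w\in\{-1,0,1\}^m$ with $w^{\mathsf T}A=0$. Decrypt to 0 if all $\lambda$ inner products with $w$ lie in $[-Q/4,Q/4]$ modulo $Q$. For large $\lambda$ this always happens when $b=0$. It has probability at most $(3/4)^\lambda$ when $b=1$. ∎

### 3.3 Cryptographic Tools

Two sampleable ensembles that are statistically far apart and computationally indistinguishable yield a pseudorandom generator [Gol90, HILL99]. So total encryption gives us pseudorandom generators, and with them garbled circuits.

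**Theorem 3.4** ([Yao86]; see [AIK06]). *Suppose pseudorandom generators exist, and let $F(y,w)$ be efficient, with $y\in\{0,1\}^d$. There is an efficient randomized map from $w$ to a string $\hat F$ and labels $K_{i,b}$, for $i\in[d]$ and $b\in\{0,1\}$, with the following property. For all $y$ and $w$, the tuple $(\hat F,K_{1,y_1},\dots,K_{d,y_d})$ efficiently determines $F(y,w)$, and is indistinguishable from the output of an efficient simulator given only $y$ and $F(y,w)$.*

Appendix A derives the next lemma from the hardcore lemma of Ueli Maurer and Stefano Tessaro [MT10].

**Lemma 3.5.** *Let $\beta$ be a constant power of $1/2$. Let $Y_0,Y_1$ be sampleable, and suppose every efficient distinguisher has advantage at most $1-\beta$ for all large $\lambda$. Let $1\le r=O(\log\lambda)$ and $K=\lambda\beta^{-r}$. To sample $Y_b^*$, choose random bits $b_1,\dots,b_K$ with parity $b$ and output $r$ independent samples from each $Y_{b_u}$. Then $Y_0^*\approx Y_1^*$.*

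## 4 Secret Sharing with Advice

Fix a total encryption scheme. We want every modest set of parties to be able to recover a secret with suitable advice, while certain very large sets learn nothing without it.

**Definition 4.1.** An *$(\alpha,\rho)$-sharing* has $N=\mathrm{poly}(\lambda)$ parties and an efficient map from keys $z$ to sets $S(z)$ of exactly $\rho N$ parties. For each polynomial secret length it has an efficient randomized map $\mathrm{Share}$, giving one share to each party, with two properties.

1. *Recovery.* Every set $W$ of more than $\alpha N$ parties has a polynomial-size circuit that recovers any secret $k$ from $\mathrm{Share}(k)_W$ with negligible error. The bounds do not depend on $W$ or $k$.
2. *Hiding.* For every secret $k$, and $z\sim Z$ independent of the shares,
$$(z,\mathrm{Share}(k)_{S(z)})\approx(z,\mathrm{Share}(0^{|k|})_{S(z)}).$$

With a single efficient recovery algorithm, $\rho>\alpha$ would be impossible. We first make $\rho$ a large multiple of $\alpha$.

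**Lemma 4.2.** *For every fixed prime $q\ge3$ there is a $(2/q^2,1/q)$-sharing.*

*Proof.* Choose $a_1,\dots,a_m\in\mathbb F_q^d$, with $m=\lceil4qd\ln q\rceil$, so that every nonzero vector is orthogonal to at most $2m/q$ of them. By Chernoff and union bounds, a random choice fails with probability at most $q^de^{-m/(3q)}<1$.

The parties are the $mq$ pairs $(j,v)\in[m]\times\mathbb F_q$. Party $(j,v)$ stands for the equation $\langle a_j,u\rangle=v$ in an unknown $u\in\mathbb F_q^d$, which we write as the vector $(a_j,v)\in\mathbb F_q^{d+1}$. Regard a key $z$ as a vector in $\mathbb F_q^d$, and let $S(z)$ consist of the $m$ equations it satisfies.

To *lock* a bit to a nonzero target equation $\tau\in\mathbb F_q^{d+1}$, pick a random linear function $\phi:\mathbb F_q^{d+1}\to\mathbb F_q$ with $\phi(\tau)$ equal to that bit, and give $\phi(a_j,v)$ to party $(j,v)$. A set whose equations span $\tau$ can compute the bit. The values held by any other set are independent of it. We lock strings bit by bit, with independent randomness for every lock.

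To share $k$, let $F(y,(k,r))$ be the encryption of $k$ under key $y$ with coins $r$. Choose $r$ at random, garble with $w=(k,r)$, and give $\hat F$ to everyone. Then lock

- the label $K_{i,0}$ to the equation $u_i=0$, for each $i$;
- the label $K_{i,1}$ to each equation $u_i=v$ with $v\ne0$, for each $i$;
- the secret $k$ itself to the equation $0=1$.

*Recovery.* Let $|W|>2m/q$. If the equations of $W$ are inconsistent, they span $0=1$, and $W$ obtains $k$ directly.

Otherwise $W$ contains at most one equation for each $j$. The difference of two solutions is then orthogonal to more than $2m/q$ of the $a_j$, so there is a unique solution $u^*$. Hence $W$ spans every equation $u_i=u_i^*$. Let $y_i=0$ if $u_i^*=0$, and $y_i=1$ otherwise. Then $W$ obtains the labels $K_{i,y_i}$, and so an encryption of $k$ under $y$. The key $y$ depends only on $W$, so the recovery circuit can contain $\mathrm{Dec}_y$, which exists by totality.

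*Hiding.* Every equation spanned by $S(z)$ is satisfied by $z$. The only locks whose targets $z$ satisfies hold the labels $K_{i,z_i}$. Replacing the contents of all other locks by zeros leaves the view of $S(z)$ unchanged in distribution. By Theorem 3.4, that view can be simulated from $z$ and an encryption of $k$ under $z$. Hiding follows from secrecy. ∎

Next we push $\rho$ toward 1 while keeping $\alpha$ small.

**Lemma 4.3.** *An $(\alpha,\rho)$-sharing and an $(\alpha',\rho')$-sharing give an $(\alpha+\alpha',\,1-(1-\rho)(1-\rho'))$-sharing.*

*Proof.* Share $k$ with the first scheme, getting $\sigma_1,\dots,\sigma_N$. Share each $\sigma_p$ independently with the second scheme. The new parties form a grid, with row $p$ holding the shares of $\sigma_p$. Let

$$S''(z)=\{(p,p'):p\in S(z)\text{ or }p'\in S'(z)\},$$

which has the stated density.

If $W$ has density above $\alpha+\alpha'$, then it has density above $\alpha'$ in more than an $\alpha$ fraction of the rows. Recover $\sigma_p$ in those rows, and then recover $k$.

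For hiding, go through the rows one at a time. In row $p$, share zeros in place of $\sigma_p$ whenever $p\notin S(z)$. Such a row is seen only on $S'(z)$, so each step is undetectable by the hiding of the second scheme. Indeed, the reduction fixes the outer shares, which are independent of $z$. It puts its challenge in row $p$ if $p\notin S(z)$, and generates everything else itself.

The resulting view is an efficient randomized function of $(z,\sigma_{S(z)})$. By the hiding of the first scheme we may replace $k$ by zeros. Finally, undo the changes to the rows. ∎

**Corollary 4.4.** *For every constant $\epsilon\in(0,1)$ there is an $(\epsilon,\rho)$-sharing with $\rho\ge1-\epsilon$.*

*Proof.* Compose $t=\lceil q\ln(1/\epsilon)\rceil$ copies of the scheme in Lemma 4.2. Then $1-\rho=(1-1/q)^t\le\epsilon$, and $\alpha=2t/q^2\le\epsilon$ for a large enough prime $q$. Since $t$ is constant, all sizes remain polynomial. ∎

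## 5 Orders as Keys

We can now state the main theorem.

**Theorem 5.1.** *The following are equivalent.*

1. *Total encryption exists.*
2. *There are sampleable data $D$ on $\{0,1\}^n$, a sampleable distribution $\Pi$ on orders and a polynomial $s$ such that $\max_\pi\mathrm{CE}_s(D,\pi)=o(n)$, while every efficient generalist has $L(M,\Pi)\ge n-o(n)$.*
3. *There are such $D$, $\Pi$ and $s$, and a constant $\gamma>0$, such that $\max_\pi\mathrm{CE}_s(D,\pi)=o(n)$, while every efficient generalist has $L(M,\Pi)\ge\gamma n$ for all large $n$.*

*The maxima range over all $n!$ orders. In particular, (2) holds under DDH or LWE.*

Clearly (2) implies (3). We prove the other two implications in turn.

### 5.1 From Encryption to Data

We cannot put the shares in one part of the string, because an order could read that part last. Nor can we repeat them in the clear throughout, because a generalist would predict the repetitions. So we repeat them under heavy pseudorandom noise, and let the shared secret be the seed of that noise.

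**Lemma 5.2.** *There is an absolute constant $c$ such that the following holds. Suppose total encryption exists, and let $\epsilon\le1/8$ be a power of $1/2$. Then there are $D$ and $\Pi$, sampled by circuits of size $n^c$ for all large $n$, such that*

1. *for all large $n$ and every order $\pi$, $\mathrm{CE}_{n^c}(D,\pi)\le4\epsilon n$;*
2. *every efficient generalist has $L(M,\Pi)\ge(1-2\epsilon)n$ for all large $n$.*

*Proof.* Take the sharing of Corollary 4.4 for $\lambda$-bit secrets. It has $N$ parties, and we pad the shares to a common length $\ell$ that is a power of two. Set $\lambda=\lfloor n^\delta\rfloor$. Choose $\delta>0$ so small that $N$, $\ell$ and the sizes of the circuits for $Z$, $S$, sharing, recovery and a one-bit-stretch generator are all at most $n^{1/10}$. Iterating that generator gives a generator $G$ from $\lambda$ bits to $n\log(1/\epsilon)$ bits. With these choices, all the circuits we construct have size $n^c$ for large $n$, with $c$ independent of $\epsilon$.

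Partition $[n]$ into $N$ blocks whose sizes differ by at most one, and let $p(i)$ be the block containing $i$. Let $\mathcal H$ be a standard pairwise independent family of at most $4n^2$ functions from $[n]$ to $[\ell]$.

*The data.* Choose a uniform seed $k\in\{0,1\}^\lambda$, shares $\sigma=\mathrm{Share}(k)$ and a uniform $h\in\mathcal H$. Convert $G(k)$ into noise bits $e_1,\dots,e_n$, by a rule that would turn uniform input into independent bits with $\Pr[e_i=1]=1/2-\epsilon$. Output

$$x_i=\sigma_{p(i)}[h(i)]\oplus e_i.$$

*Every order recovers the seed.* Fix $\pi$, and let $I$ be its first $\lceil3\epsilon n\rceil$ positions. Let $W$ be the set of blocks containing at least $\epsilon n/N$ positions of $I$. Then

$$3\epsilon n\le|I|\le\epsilon n+|W|(n/N+1),$$

so $|W|>\epsilon N$. The set $W$ depends only on $\pi$.

Suppose we know $h$. For $p\in W$ and $j\in[\ell]$, estimate $\sigma_p[j]$ by the majority of the bits $x_i$ with $i\in I$, $p(i)=p$ and $h(i)=j$. The estimate is correct if

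$$V_{p,j}=\sum_{i\in I,\ p(i)=p}\mathbf 1[h(i)=j]\,(1-2e_i)>0.$$

With truly random noise, this sum has at least $\epsilon n/N$ pairwise independent terms, each with mean $2\epsilon/\ell$ and variance at most $1/\ell$. By Chebyshev's inequality and a union bound, the probability that some $V_{p,j}\le0$ is at most

$$N\ell\cdot\frac{N\ell}{4\epsilon^3n}=O(n^{-3/5}).$$

This event is efficiently testable from $e$ and $h$ alone, so its probability changes negligibly when the noise comes from $G(k)$. Applying the recovery circuit for $W$, we obtain $k$ from $x_I$ and $h$ with probability $1-o(1)$.

*The specialist.* For each $g\in\mathcal H$, define a predictor $C_g$ that assumes $h=g$. It outputs $1/2$ on $I$, runs the recovery above, and computes noise $e'$ from the recovered seed. At a later position $i$, it looks for the first previously read position $i'$ with $p(i')=p(i)$ and $g(i')=g(i)$. If there is one, it gives probability $1-2^{-n}$ to the value $x_{i'}\oplus e'_{i'}\oplus e'_i$. Otherwise it outputs $1/2$, which happens at most $N\ell$ times. When $g=h$ and recovery succeeds, its loss is at most $|I|+N\ell+1$.

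Take the equal mixture of the uniform distribution and all the $\mu_{C_g}$. Its conditional probabilities are efficiently computable and lie in $[2^{-n},1-2^{-n}]$, so rounding them to $3n$ bits costs at most one bit of loss. On every string the mixture loses only $O(\log n)$ more than its best component. Its expected loss is therefore at most

$$|I|+N\ell+o(1)\cdot n+O(\log n)\le4\epsilon n.$$

*The generalist.* Let $\pi_z$ list first the positions in the blocks of $S(z)$ and then the others, each group in increasing order. Let $\Pi$ be the distribution of $\pi_z$ for $z\sim Z$. The first $t=\lfloor(1-\epsilon)n\rfloor-N$ positions lie in blocks of $S(z)$. So the order and the first $t$ bits are an efficient function of $(z,\sigma_{S(z)},h,e)$.

By hiding, applied for each fixed $k$, we can replace $\sigma$ by shares of $0^\lambda$. Now $k$ appears only through $G(k)$, so we can replace $e$ by true noise. In the resulting string $y'$, each bit has conditional entropy $\mathrm H_2(1/2-\epsilon)\ge1-4\epsilon^2$, even given $z$, $\sigma$, $h$ and the earlier bits. Lemma 3.1 gives, for large $n$,

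$$L(M,\Pi)\ge(1-4\epsilon^2)t-\mathrm{negl}(n)\ge(1-2\epsilon)n.\qquad∎$$

*Proof that (1) implies (2).* For each $j\ge3$, apply Lemma 5.2 with $\epsilon=2^{-j}$. Apply its second part to the family consisting of the best generalist of size $n^j$ at each length. We get increasing thresholds $n_j$ beyond which all the bounds of the lemma hold, the last one against every generalist of size $n^j$. Use the $j$th construction for $n_j\le n<n_{j+1}$. The samplers and specialists have size $n^c$, and $j\to\infty$ with $n$, which gives (2). ∎

### 5.2 From Data to Encryption

*Proof that (3) implies (1).* Take $\lambda=n$. We first build a weak scheme whose keys are orders drawn from $\Pi$. A string that does not encode an order is read as the identity order. To encrypt $b$, choose $x\sim D$ and a uniform $t\in[n]$, and output

$$E_0(\pi,b)=(t,\ x^\pi_{<t},\ x^\pi_t\oplus b).$$

To decrypt, guess $x^\pi_t$ to be the value that the best specialist for $\pi$ considers more likely. Each wrong guess costs that specialist at least one bit. So for every key the error is at most $\eta=\max_\pi\mathrm{CE}_s(D,\pi)/n=o(1)$.

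Choose $\beta\le1/2$, a power of $1/2$, with $\mathrm H_2(\beta/2)<\gamma$. Let $Y_b=(\pi,E_0(\pi,b))$ for $\pi\sim\Pi$. Suppose an efficient circuit distinguishes $Y_0$ from $Y_1$ with advantage above $1-\beta$ for infinitely many $n$. At those lengths it guesses a uniform $b$ with error below $\beta/2$.

For uniform $b$, the last bit $u=x_t^\pi\oplus b$ is uniform and independent of $(\pi,t,x)$. Fix the better value of $u$ and add it to the guess. This predicts $x_t^\pi$ from $(\pi,x^\pi_{<t})$ with error below $\beta/2$. The generalist that gives its prediction probability $1-\beta/2$ has loss at most $n\mathrm H_2(\beta/2)<\gamma n$, contradicting (3).

So Lemma 3.5 applies. Take $r=\lceil\log n\rceil$. The final key is a $K\times r$ array of independent orders from $\Pi$. To encrypt $b$, split it into $K$ random bits with parity $b$, and encrypt the $u$th bit under each of the $r$ keys in row $u$. Lemma 3.5 gives secrecy.

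For every array of keys, majority decoding of a row fails with probability at most $2^r\eta^{r/2}=(4\eta)^{r/2}$. This is negligible because $\eta=o(1)$. There are polynomially many rows, so the scheme is total. ∎

## 6 Random Orders

Masked diffusion trains on uniformly random orders. Here too specialists can win by a linear amount. We use a form of the sparse noisy parity assumption [Ale03, ABW10].

**Assumption.** Choose a uniform $s\in\mathbb F_2^\lambda$. Select each triple $T\subseteq[\lambda]$ independently with probability $\lambda^{-1.51}$, and label it by $\bigoplus_{i\in T}s_i$, flipped independently with probability $\lambda^{-0.2}$. Then every efficient distinguisher, given the selected triples, has advantage at most $1/2$ in telling these labels from uniform ones, for all large $\lambda$.

There are $O(\lambda^{1.49})$ equations, below the roughly $\lambda^{1.5}$ at which known efficient attacks succeed. By discarding equations, the assumption extends to smaller selection probabilities.

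**Theorem 6.1.** *Under this assumption, for every constant $\theta\in(0,1)$ there are sampleable data $D$ and a polynomial $s$ such that, for uniform $\Pi$,*

$$\mathbb E_{\pi\sim\Pi}\,\mathrm{CE}_s(D,\pi)\le\theta^{1.04}n+o(n),$$

*while every efficient generalist has $L(M,\Pi)\ge\theta n-o(n)$.*

At $\theta=1/2$ the gap exceeds $n/100$. For small $\theta$ the ratio of the losses exceeds any given constant.

An *even cover* is a nonempty set of triples in which every element appears an even number of times. We use the hypergraph Moore bound of Venkatesan Guruswami, Pravesh Kothari and Peter Manohar [GKM22]. For an absolute constant $a$, any collection of at least $\lambda\sqrt{\lambda/r}\,\log^a\lambda$ triples in $[\lambda]$ contains an even cover of size $O(r\log\lambda)$. We need only $r=\lceil\lambda^{0.18}\rceil$.

*Proof.* Let $\lambda=\lfloor n^{1/6}\rfloor$ and $\ell=\lceil1.51\log\lambda/\log(1/\theta)\rceil$, so that

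$$\theta\lambda^{-1.51}\le\theta^\ell\le\lambda^{-1.51}.$$

*The data.* Choose a uniform seed $k\in\{0,1\}^\lambda$, and write each of its bits as the parity of $2\lambda$ random bits. Encode each of these $2\lambda^2$ bits by a table indexed by all triples. The table holds the noisy parities of a fresh secret if the bit is 0, and uniform labels if it is 1. Split every table entry into $\ell$ random *pieces* whose parity is that entry.

The pieces occupy $O(\lambda^5\log\lambda)=o(n)$ positions. Fill the other positions with $G(k)$ for a pseudorandom generator $G$. The assumption supplies one by Section 3.3: Lemma 3.5 makes the subsampled encodings of a seed bit indistinguishable, and the decoding below shows that they are statistically far apart.

For any fixed density, we can generate a uniform order as follows. Choose a set $S$ by including each position independently with that density, list $S$ in random order, and then list the rest in random order. Call an entry *visible* if all its pieces lie in $S$.

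*The specialists.* Use density $\theta^{1.04}$. Entries are visible independently with probability $\Omega(\lambda^{-1.5704})$. So for all but a negligible fraction of orders, the first $\theta^{1.04}n+n^{2/3}$ positions reveal at least $\lambda^{1.42}$ entries of every table.

Fix such an order. The Moore bound needs only $O(\lambda^{1.41}\log^a\lambda)$ triples. Applying it repeatedly gives, in each table, $\lambda$ even covers of revealed triples, with no triple in common, each of size $O(\lambda^{0.18}\log\lambda)$. The covers depend only on the order, so the specialist can store them.

Sum the labels modulo 2 over each cover. These sums are independent. Each equals 1 with probability $O(\lambda^{-0.02}\log\lambda)$ if the table encodes 0, and with probability $1/2$ if it encodes 1. Comparing their average with $1/4$ decodes every table, and hence $k$, with negligible error.

The specialist outputs $1/2$ on the initial positions and on all pieces. It predicts the remaining bits of $G(k)$ with probability $1-2^{-n}$. Its loss is at most $\theta^{1.04}n+o(n)$. For the exceptional orders we use the uniform predictor.

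*The generalist.* Use density $\theta$. Entries are now visible independently with probability at most $\lambda^{-1.51}$. Given the locations and values of the visible entries, we can efficiently sample $S$, the order and all pieces in $S$, since a proper subset of an entry's pieces is uniform.

Apply Lemma 3.5, with $\beta=1/2$ and $r=1$, to each bit of $k$ in turn. To an observer of the order and $x_S$, the tables are indistinguishable from tables encoding the all-zero seed. After that replacement, we can replace $G(k)$ by uniform bits.

Except with negligible probability, the first $t=\lfloor\theta n-n^{2/3}\rfloor$ positions lie in $S$. After the replacements, all but $o(n)$ of them hold uniform bits independent of the order. Lemma 3.1 gives $L(M,\Pi)\ge\theta n-o(n)$. ∎

## 7 Conclusions

A model that must handle every order can pay two separate costs. One comes from hard orders, and next-bit pseudoentropy measures it. The other comes from sharing weights among orders. Theorem 5.1 shows that the second cost can be nearly the entire length of the data when the first is nearly zero.

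Our data is cryptographic, and we make no claim that natural text behaves this way. The results do show that, under standard assumptions, no general method can merge specialists into a generalist with a polynomial increase in size, however long it trains.

## 8 Future Work

### 8.1 The full gap for random orders

Theorem 6.1 falls short of the maximal gap. Under a standard assumption, can specialists have loss $o(n)$ on a uniformly random order while every generalist has loss $n-o(n)$?

### 8.2 Rates

The number of parties in Corollary 4.4 grows quickly as $\epsilon$ shrinks, and we give no rate for the $o(n)$ terms in Theorem 5.1. Can they be made $n^{1-\Omega(1)}$?

### 8.3 Ordinary public-key encryption

Total encryption requires every key to work but does not require secret keys to be efficiently generated. We do not know whether its existence is equivalent to that of ordinary public-key encryption.

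## AI Methodology Statement

This paper, including its question and proofs, was produced by Claude (Anthropic). The proofs have not been independently refereed or formally verified.

## Appendix A: Proof of Lemma 3.5

The hardcore lemma of [MT10] gives the following under our hypothesis. For every polynomial $p$ and all large $\lambda$, we can write

$$Y_b=\beta A_b+(1-\beta)B_b\qquad(b=0,1),$$

where no circuit of size $p(\lambda)$ distinguishes the distributions $A_0$ and $A_1$ with advantage above $1/p(\lambda)$.

Fix an efficient distinguisher for $Y_0^*$ and $Y_1^*$, and any polynomial $p$ exceeding its size. Generate each of the $Kr$ samples by first tossing a coin of bias $\beta$ to choose between $A$ and $B$. These coins are independent of $b$. Except with probability $(1-\beta^r)^K\le e^{-\lambda}$, there is an index $u$ whose $r$ coins all choose $A$.

Fix the coins and such a $u$. The bits $b_v$ with $v\ne u$ are uniform and independent of $b$, so we can fix them and their samples too. What remains is $r$ samples from $A_{b\oplus b'}$, for a fixed bit $b'$. By a hybrid argument, the total advantage is at most $e^{-\lambda}+r/p(\lambda)$. Since $p$ can be any large polynomial, the advantage is negligible. ∎

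## Appendix B: One-Way Functions Do Not Suffice Relative to an Oracle

**Theorem B.1.** *With probability 1, relative to a random oracle $O$ together with a PSPACE-complete set, one-way functions secure against polynomial-size circuits exist and all three statements of Theorem 5.1 are false.*

A random oracle is one-way against polynomially many queries and polynomial advice, even with unlimited computation [DGK17]. The proof in Section 5.2, including the hardcore lemma, relativizes. So it suffices to rule out total encryption. The next lemma does so when applied to each circuit $E(z,\cdot)$.

The attack is the heavy-query attack of [IR89, BM09]. The additional issue is that the decryption circuit may depend on the entire oracle. We handle it by an entropy argument in the spirit of presampling [Unr07].

**Lemma B.2.** *There is a probabilistic polynomial-time oracle algorithm Eve such that, with probability 1 over $O$, the following holds for all large $s$ and all oracle circuits $E$ and $\mathrm{Dec}$ of size at most $s$, with $E$ randomized. If $\mathrm{Dec}$ recovers a uniform bit $b$ from $E(b)$ with probability at least $0.99$, then Eve recovers it from $(1^s,E,E(b))$ with probability at least $0.9$.*

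*Proof.* Let $\theta=1/(100s)$ and $R=s^4$. Queries always mean queries to $O$.

*The attack.* Let $T$ be a table of known oracle values. In the *ideal experiment*, the oracle is a uniform extension of $T$, and $E$ encrypts a uniform bit.

Given a ciphertext, the attack repeatedly queries the first unknown point that $E$ queried with conditional probability at least $\theta$. These probabilities refer to the ideal experiment, conditioned on the ciphertext and the answers so far, and can be computed in PSPACE. The attack stops when no such point remains or after $100s/\theta$ queries. It outputs the more likely value of $b$.

In the ideal experiment, each query of the attack finds a new query of $E$ with probability at least $\theta$. So it makes at most $s/\theta$ queries in expectation, and reaches its cutoff with probability at most $0.01$.

Let $B$ be any $s$-query algorithm given the ciphertext. Let $B'$ simulate $B$ from the attack's view, answering unknown queries with fresh coins. Given that view, the queries of $B'$ are independent of the run of $E$. We can couple $B$ and $B'$ to agree unless $B'$ asks a query of $E$ that the attack does not know. When the cutoff was not reached, this has probability at most $s\theta=0.01$. The attack makes the best guess given its view, so it does at least as well as $B'$. Hence, in the ideal experiment,

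$$\Pr[\text{attack succeeds}]\ge\Pr[B\text{ succeeds}]-0.02.\tag{$*$}$$

*Eve.* In a *practice run*, Eve encrypts a fresh uniform bit using $O$ and attacks the ciphertext with her current table $T$. She then adds all queries of the encryption and the attack to $T$. She starts with $T$ empty, chooses $J\in[R]$ uniformly, makes $J-1$ practice runs, and attacks the real ciphertext.

*Analysis.* Fix $E$ and $\mathrm{Dec}$. Let $\mathcal B$ be the set of oracles for which $\mathrm{Dec}$ succeeds with probability at least $0.99$ and Eve with probability below $0.9$. We claim that $\Pr[\mathcal B]<2^{-2s^2}$ once $s$ exceeds an absolute constant. There are at most $2^{s^2}$ pairs of circuits for large $s$, so a union bound and the Borel–Cantelli lemma then finish the proof.

Suppose the claim fails. Draw $O$ conditioned on $\mathcal B$ and make $R$ practice runs. After each run, independently with probability $\theta$, also apply $\mathrm{Dec}$ to its ciphertext. Record the queries of $\mathrm{Dec}$ in a second table $U$ that Eve never sees. Compare three experiments for run $J$, given the history of the earlier runs.

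1. Perform the run using the actual oracle, followed by $\mathrm{Dec}$.
2. Do the same using a uniform extension of $T\cup U$.
3. Do the same using a uniform extension of $T$, except that queries of $\mathrm{Dec}$ to points of $U$ are answered from $U$.

The transcript of all $R$ runs has KL divergence at most $\log(1/\Pr[\mathcal B])\le2s^2$ from its distribution under a uniform oracle. Each run includes $\mathrm{Dec}$ with probability $\theta$. By the chain rule, the expected divergence of experiment 1 from experiment 2 is at most $2s^2/(\theta R)=200/s$. By Pinsker's inequality their statistical distance, jointly with the history, is $o(1)$.

Call a run *spoiled* if $E$ or the attack queries a point of $U\setminus T$. Each spoiled run adds a new point of $U$ to $T$, and the expected final size of $U$ is at most $\theta Rs=R/100$. So run $J$ is spoiled with probability at most $0.01$ in experiment 1, and $0.01+o(1)$ in experiment 2.

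Couple experiments 2 and 3 by overwriting the oracle of experiment 3 with $U$. They agree unless the run is spoiled. Thus experiments 1 and 3 have distance at most $0.01+o(1)$.

In experiment 1, $\mathrm{Dec}$ succeeds with probability at least $0.99$. In experiment 3 it therefore succeeds with probability at least $0.98-o(1)$. Experiment 3 is an ideal experiment, so by $(*)$ the attack succeeds there with probability at least $0.96-o(1)$. It then succeeds in experiment 1 with probability at least $0.95-o(1)$. But this is Eve's success probability averaged over $\mathcal B$, which is below $0.9$. The contradiction proves the claim. ∎

## References

[ABL+26] G. Arnon, A. Bogdanov, P. Lou, G. Malavolta, A. Rosen and L. Taschin. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.

[ABW10] B. Applebaum, B. Barak and A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.

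[AIK06] B. Applebaum, Y. Ishai and E. Kushilevitz. Computationally private randomizing polynomials and their applications. *Computational Complexity*, 2006.

[Ale03] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.

[BL88] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. CRYPTO 1988.

[BM09] B. Barak and M. Mahmoody. Merkle puzzles are optimal. CRYPTO 2009.

[DG17] N. Döttling and S. Garg. Identity-based encryption from the Diffie–Hellman assumption. CRYPTO 2017.

[DGK17] Y. Dodis, S. Guo and J. Katz. Fixing cracks in the concrete: Random oracles with auxiliary input, revisited. EUROCRYPT 2017.

[DP92] A. De Santis and G. Persiano. Zero-knowledge proofs of knowledge without interaction. FOCS 1992.

[FKO06] U. Feige, J. H. Kim and E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. FOCS 2006.

[For26] L. Fortnow. How does machine learning manage complexity? arXiv, April 2026.

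[FQJ+26] M. Finzi, S. Qiu, Y. Jiang, P. Izmailov, J. Z. Kolter and A. G. Wilson. From entropy to epiplexity. arXiv:2601.03220, 2026.

[GKM22] V. Guruswami, P. Kothari and P. Manohar. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. STOC 2022.

[Gol90] O. Goldreich. A note on computational indistinguishability. *Information Processing Letters*, 1990.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

[HR05] T. Holenstein and R. Renner. One-way secret-key agreement and applications to circuit polarization and immunization of public-key encryption. CRYPTO 2005.

[IR89] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.

[KNY14] I. Komargodski, M. Naor and E. Yogev. Secret-sharing for NP. ASIACRYPT 2014.

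[KSK+25] J. Kim, K. Shah, V. Kontonis, S. Kakade and S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. ICML 2025.

[KV94] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 1994.

[KW93] M. Karchmer and A. Wigderson. On span programs. Structure in Complexity Theory 1993.

[LMP25] Y. Liu, N. Mazor and R. Pass. On white-box learning and public-key encryption. ITCS 2025.

[MMP26] N. Mazor, A. Morgan and R. Pass. Language modeling is monotone compression. arXiv:2610.11031, 2026.

[MT10] U. Maurer and S. Tessaro. A hardcore lemma for computational indistinguishability. TCC 2010.

[ONX+25] J. Ou, S. Nie, K. Xue, F. Zhu, J. Sun, Z. Li and C. Li. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR 2025.

[Reg05] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. STOC 2005.

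[SV03] A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *Journal of the ACM*, 2003.

[Unr07] D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.

[VZ12] S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC 2012.

[Yao86] A. Yao. How to generate and exchange secrets. FOCS 1986.

[YLH26] C. Yang, Y. Lyu and T. Hu. OrderGPT: Generation order as a learnable modeling choice. arXiv:2610.25949, 2026.
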